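# Competitive Embeddings of Virtual Networks with Router Loads in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for embedding virtual networks (VNets) price the resources of a substrate network and ask an oracle for a cheap embedding. For aggregate ingress VNets with tree routing and capacitated routers, the oracle must approximate a node-weighted Steiner tree. The known congestion bound is then a product of two logarithms, $O(\log k\cdot\log(NB))$. Here the substrate has $N$ resources, each VNet has at most $k$ terminals, and rates and benefits lie in $[1,B]$. We ask whether polynomial time forces this product.

The answer depends on whether requests may be rejected. For every $\delta\in(0,1]$, we give a deterministic polynomial-time algorithm that earns a $1/(1+\delta)$ fraction of the optimal benefit with congestion $O(\log N+\log k\cdot\log(kB/\delta))$. Under the Exponential Time Hypothesis, this is optimal among such algorithms when $k$ exceeds a fixed power of $\log N$ and $B,1/\delta\le N$. If every request of a feasible sequence must be served, the product remains: unless P = NP, the best congestion of such an algorithm is $(1\pm o(1))\ln k\cdot\ln N$ as $k\to\infty$. Our oracle also approximates node-weighted Steiner tree within $(1+o(1))\ln k$.

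## 1 Introduction

Network virtualization lets a provider run the networks of many customers on one physical substrate. Each VNet consumes bandwidth on links and processing power in routers. Requests arrive over time, and the provider must admit and embed each one without knowing what comes next.

Even, Medina, Schaffrath and Schmid [8] address this problem with a primal-dual algorithm called GVOP. With an exact embedding oracle, it earns half the optimal benefit and exceeds capacities by a logarithmic factor. With a $\rho$-approximate oracle, that factor is multiplied by $\rho$. Their application to router loads has $\rho=O(\log k)$, which gives congestion $O(\log k\cdot\log(NB))$ [8, Theorem 4 and Corollary 4].

Each logarithm has its own justification: one comes from the hardness of set cover, the other from ignorance of the future. This article asks whether they have to multiply.

### 1.1 VNet Specification and Service Model

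We use the router-load model of [8, Section 5.2].

**Traffic and Routing.** A VNet names its terminals and a bound on its *aggregate ingress*. Any traffic within this bound must be supported, including multicasts. The VNet is embedded as a tree, and every link of the tree reserves the full ingress.

**Packet Rate.** A VNet also names a packet rate. Every router of the tree is charged this rate once, whatever its degree in the tree.

**Duration and Benefit.** An accepted VNet pays a benefit and stays forever. Finite durations are covered in Remark 1.

### 1.2 Previous Work

Exponential resource prices were used for admission control by Awerbuch, Azar and Plotkin [2], and for congestion minimization by Aspnes et al. [1]. GVOP follows the primal-dual scheme of Buchbinder and Naor [5]. Approximate oracles appear in [1, 8] and, for more general objectives, in the work of Nagarajan and Wang [15]. In these analyses the oracle's ratio multiplies the online loss. Logarithmic lower bounds that ignore running time are given in [2] and by Azar, Naor and Rom [3]. Our request sequences are adapted from these two papers.

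For node-weighted Steiner tree, Klein and Ravi [11] obtained the ratio $2\ln k$. Guha and Khuller [9] improved it to $(1.35+\varepsilon)\ln k$, the best ratio we know of for general weights. The ratio $(1-\varepsilon)\ln k$ is NP-hard, by reduction from set cover [7, 14].

Our oracle is the Klein–Ravi greedy algorithm with the selection rule that Wolsey [16] uses for submodular covering. Its analysis splits a tree into disjoint paths to leaves, as is done for restricted Steiner trees [4]. A guarantee logarithmic in the maximum degree is known for the related weighted connected dominating set problem [17].

The closest analogue of our lower bounds is due to Korman [12], who showed that two logarithms multiply for polynomial-time online set cover. Offline packing of node-disjoint Steiner trees is logarithmically hard [6]. Online node-weighted Steiner tree (see [13] for recent work) is a different problem, in which the terminals of a single tree arrive online and there are no capacities.

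### 1.3 Our Contribution

We show that, for the guarantee considered in [8], the oracle's loss need not multiply $\log N$. For example, with unit rates and benefits and $k\le 2^{\sqrt{\log N}}$, our algorithm earns half the optimal benefit with congestion $O(\log N)$. No online algorithm does asymptotically better, whatever its running time. The earlier bound is as large as $O(\log^{3/2}N)$ in this range.

The idea is to give each router two prices, one for forwarding and one for acting as a *hub* at which paths are joined. We construct an oracle that loses a logarithm on hub prices but only a constant on forwarding prices. An embedding has fewer than $k$ hubs, so the online loss on hubs depends on $k$ rather than $N$.

We also prove conditional lower bounds for deterministic polynomial-time algorithms. In the parameter range of Theorem 2, they match our algorithm up to a constant factor. When rejections are forbidden, they show that the two logarithms do multiply, and our oracle attains the optimal leading constant.

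### 1.4 Article Organization

Section 2 defines the problem and Section 3 states the results. Section 4 describes the online framework, and Section 5 supplies its oracle. The lower bounds are proved in Section 6. Section 7 lists remaining questions.

## 2 Problem Definition

The substrate is an undirected graph $G=(V,E)$ of maximum degree $\Delta$. Its *resources* are its routers and links, and there are at most $N$ of them. Resource $e$ has capacity $c_e\ge1$.

Request $j$ consists of a terminal set $U_j\subseteq V$ with $2\le|U_j|\le k\le N$, an ingress $\mathcal I_j$, a packet rate $p_j$, and a benefit $b_j$. The last three numbers lie in $[1,B]$. The bound $k$ is known in advance.

Let $a_j(e)=\mathcal I_j$ for a link $e$, and $a_j(e)=p_j$ for a router $e$. We identify a tree with its set of resources. A tree $T$ is *valid* for request $j$ if it contains $U_j$ and $a_j(e)\le c_e$ for all $e\in T$. Embedding the request on $T$ adds load $a_j(e)$ to each $e\in T$. The *congestion* of a resource is its load divided by its capacity.

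Decisions are made on arrival and are final. An *all-or-nothing* algorithm either rejects a request or embeds it on one valid tree. A *fractional* algorithm may serve part of a request and split it among explicitly listed valid trees, with proportional loads and benefit. An algorithm runs in *polynomial time* if its time per request is polynomial in $N$ and the length of the input so far.

Let OPT be the largest benefit of an offline fractional solution with congestion at most 1. A sequence is *feasible* if some such solution serves all of its requests in full.

We write $\log$ for $\log_2$, $H_i$ for the $i$th harmonic number, and $D=\max\{2,\min\{k,\Delta\}\}$.

## 3 The Main Result

**Definition 1** ([8])**.** An online algorithm is *$(\alpha,\beta)$-competitive* if, on every sequence, it earns at least $\mathrm{OPT}/\alpha$ and every resource has congestion at most $\beta$.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a deterministic polynomial-time all-or-nothing algorithm that is $(1+\delta,\beta)$-competitive, where*
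$$\beta=4\log\frac{6NB^2}{\delta}+2H_{D-1}\log\frac{6kB^2}{\delta}=O\Big(\log N+\log k\cdot\log\frac{kB}{\delta}\Big).$$

The Exponential Time Hypothesis (ETH) [10] implies that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k$, $B$ and $1/\delta$ be integer-valued functions of $N$ with values in $[1,N]$, computable in time polynomial in $N$, such that $2\le k(N+1)\le2k(N)$. Assume that either*

1. *$k\ge N^\kappa$ for a constant $\kappa>0$ and all large $N$, and $\mathrm P\ne\mathrm{NP}$; or*
2. *$k\ge(\log N)^C$ for all large $N$, and ETH holds.*

*Then every deterministic polynomial-time $(1+\delta,\beta)$-competitive algorithm, even a fractional one, has*
$$\beta\ge c\Big(\log N+\log k\cdot\log\frac{kB}{\delta}\Big)\qquad\text{for infinitely many }N.$$

The next theorem concerns a provider that may not reject requests.

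**Theorem 3.**

1. *There is a deterministic polynomial-time online algorithm that embeds every request of a feasible sequence on one tree, with congestion at most $(1+o(1))\ln k\cdot\ln N$. The $o(1)$ term tends to zero as $k\to\infty$.*
2. *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time online algorithm serves all feasible sequences with congestion at most $(1-\varepsilon)\ln k\cdot\ln N$ for all large $k$ and all $N$. This holds even if rates are 1 and requests may be split among trees.*

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

## 4 A Framework with Two Prices

### 4.1 LP Formulation

OPT is the value of a packing LP with a variable for each request and each of its valid trees. The corresponding covering LP is
$$\min\ \sum_j z_j+\sum_e c_e\pi_e\quad\text{s.t.}\quad z_j+\sum_{e\in T}a_j(e)\pi_e\ge b_j\ \ \text{for all $j$ and valid $T$},\qquad z,\pi\ge0. \tag{1}$$
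By weak duality, every solution of (1) has value at least OPT. We build $\pi$ from a *forwarding price* $x_e$ on each resource and a *hub price* $y_v$ on each router. We set $y_e=0$ on links.

**Definition 2.** Let $\rho_1,\rho_2\ge1$. A *$(\rho_1,\rho_2)$-oracle* receives a connected graph, a set $U$ of at least two terminals, and prices $x,y\ge0$. It returns a nonempty set $L$ of resources, a nonempty set $K$ of fewer than $|U|$ routers, and a tree contained in $L\cup K$ that contains $U$. It guarantees that
$$x(L)+y(K)\le\rho_1\,x(T)+\rho_2\,y(T)\qquad\text{for every tree $T$ containing $U$.}$$

### 4.2 Generic Algorithm

Algorithm 1 applies the update rule of GVOP to each kind of price separately, with its own normalization and growth rate. All variables start at zero.

> **Algorithm 1.** When request $j$ arrives:
>
> 1. Ignore the resources with $c_e<a_j(e)$. If $U_j$ does not lie in one component of the remaining graph, reject.
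> 2. Call the oracle on that component with prices $a_j(e)x_e$ and $p_jy_v$. Let
> $$\gamma_j=\sum_{e\in L}a_j(e)x_e+\sum_{v\in K}p_jy_v .$$
> 3. If $\gamma_j\ge b_j$, reject. Otherwise embed the request on the returned tree, and:
>    - Set $z_j=b_j-\gamma_j$, $\ w_L=\sum_{e\in L}a_j(e)$ and $w_K=p_j|K|$.
>    - For each $e\in L$, with $s=a_j(e)/(\rho_1c_e)$, set $x_e\leftarrow2^sx_e+\frac{\delta}{2w_L}(2^s-1)$.
>    - For each $v\in K$, with $s=p_j/(\rho_2c_v)$, set $y_v\leftarrow2^sy_v+\frac{\delta}{2w_K}(2^s-1)$.

**Theorem 4.** *With a $(\rho_1,\rho_2)$-oracle and $\delta\in(0,1]$, Algorithm 1 is $(1+\delta,\beta)$-competitive for*
$$\beta=\rho_1\log(6NB^2/\delta)+\rho_2\log(6kB^2/\delta).$$

*Proof.* Let $\pi=\rho_1x+\rho_2y$. When request $j$ arrives, the oracle guarantees $\gamma_j\le\sum_{e\in T}a_j(e)\pi_e$ for every valid tree $T$. We have $z_j\ge b_j-\gamma_j$ whether Step 3 accepts or rejects, and prices never decrease. A request rejected in Step 1 has no valid tree. Hence $(z,\pi)$ satisfies (1).

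Every exponent $s$ lies in $[0,1]$, so $2^s-1\le s$. An update of $x_e$ therefore increases $\rho_1c_ex_e$ by at most $a_j(e)\big(x_e+\delta/(2w_L)\big)$. Likewise, an update of $y_v$ increases $\rho_2c_vy_v$ by at most $p_j\big(y_v+\delta/(2w_K)\big)$. Accepting request $j$ thus increases the objective of (1) by at most
$$(b_j-\gamma_j)+\gamma_j+\delta\le(1+\delta)b_j .$$
A rejection leaves the objective unchanged. This proves the bound on the benefit.

We turn to congestion. The load of a resource is at most the sum of its *forwarding load*, counted over accepted requests that put it in $L$, and its *hub load*, counted over those that put it in $K$.

Let $\xi=\delta/(2NB)$. Since $w_L\le NB$, each update multiplies $x_e+\xi$ by at least $2^s$. If the forwarding load of $e$ is $f$, it follows that
$$x_e+\xi\ge\xi\cdot2^{f/(\rho_1c_e)}.$$
Just before an update, $x_e\le\gamma_j<B$, because $a_j(e)\ge1$. So $x_e+\xi\le2B+1\le3B$ at all times, and $f/c_e\le\rho_1\log(6NB^2/\delta)$.

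Since $w_K\le kB$, the same argument with $\xi=\delta/(2kB)$ bounds the hub load of $v$ by $c_v\rho_2\log(6kB^2/\delta)$. ∎

**Remark 1.** Suppose request $j$ announces an integer duration $T_j\le T_{\max}$ and pays $b_jT_j$. As in [8, Section 4.3], keep prices for each resource and time unit, and give the oracle their sums over the request's interval. The bounds on $w_L$, $w_K$ and the benefit grow by a factor of $T_{\max}$. Hence Theorem 4 holds with $BT_{\max}$ in place of $B$.

### 4.3 Serving Every Request

The following lemma is the potential argument of [1], with the leading constant made explicit.

**Lemma 1.** *Given a $\rho$-approximation for Steiner tree with weights on routers and links, every feasible sequence can be embedded online, one tree per request, with congestion at most $(\rho+2)\ln\big((\rho+1)N\big)$.*

*Proof.* Let $\mu=1+1/(\rho+1)$. Let $\lambda_e$ be the current congestion of $e$, and let $\Phi=\sum_e\mu^{\lambda_e}$. Embed request $j$ on a $\rho$-approximately cheapest valid tree for the weights $\mu^{\lambda_e}a_j(e)/c_e$.

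For $s\in[0,1]$ we have $\mu^s-1\le(\mu-1)s$. So $\Phi$ increases by at most $\mu-1$ times the weight of the chosen tree. That weight is at most $\rho$ times the average weight of the trees serving $j$ in a feasible fractional solution.

Replace each $\lambda_e$ by its final value and sum over $j$. The fractional solution respects the capacities, so the final potential satisfies $\Phi-N\le\frac{\rho}{\rho+1}\Phi$. Thus $\Phi\le(\rho+1)N$. The claim follows from $\ln\mu\ge1/(\rho+2)$. ∎

## 5 Application to Router Loads

### 5.1 The Oracle

For a router $v$ and a terminal $u$, let $\ell(v,u)$ be the least $x$-price of a path from $v$ to $u$, counting all its resources except $v$. In particular, $\ell(u,u)=0$.

A *star* is a pair $(v,F)$ of a hub $v$ and a set $F\subseteq U$ of at least two *feet*. Its *cost* is $y_v+\sum_{u\in F}\ell(v,u)$. Its *ratio* is its cost divided by $|F|-1$.

> **Algorithm 2.** Start with the partition of $U$ into singletons. Call a star *admissible* if its feet lie in distinct classes. While there is more than one class, choose an admissible star of least ratio and merge the classes of its feet.
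>
> Let $K$ be the set of chosen hubs, and let $L$ be the set of resources counted in the corresponding terms $\ell(v,u)$. Return $L$, $K$ and a spanning tree of the union of these paths.

Each step takes polynomial time: for each hub, sort the classes by their nearest terminal and try every prefix of length at least two. There are at most $|U|-1$ steps, and the union of the paths is connected and contains $U$.

**Theorem 5.** *For at most $k$ terminals in a graph of maximum degree at most $\Delta$, Algorithm 2 is a $\big(\frac1\varepsilon,\frac{H_{D-1}}{1-2\varepsilon}\big)$-oracle for every $\varepsilon\in(0,\frac12)$.*

*Proof.* Let $\Gamma$ be the total cost of the chosen stars, so that $x(L)+y(K)\le\Gamma$.

For $t>0$, let $P_t$ be the partition at the first moment when no admissible star has ratio at most $t$. A star of ratio greater than $t$ cannot be chosen before that moment. Each chosen star reduces the number of classes by $|F|-1$. Therefore
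$$\Gamma=\int_0^\infty\sum_{\substack{\text{chosen }(v,F)\\ \text{of ratio}>t}}(|F|-1)\,dt\ \le\ \int_0^\infty(|P_t|-1)\,dt. \tag{2}$$

*Decomposing a tree.* Fix a tree $T$ containing $U$. Prune it until all its leaves are terminals, and root it at a leaf. Below each terminal, attach a dummy leaf that represents it. Dummy leaves and their links have price zero.

A router $v$ of $T$ now has $d_v\le D$ children. Indeed, the root has two, any other router has at most $\Delta$, and distinct children lead to distinct dummy leaves.

Working upward, define one *leg* of $v$ for each child. The leg consists of the link to the child, the child itself, and the child's first leg if it has one. Order the legs of $v$ by their $x$-prices,
$$\ell_1(v)\le\dots\le\ell_{d_v}(v),$$
so that the first leg is a cheapest one. Let $F_v=\{u_1,\dots,u_{d_v}\}$ be the terminals represented at their ends. Then $\ell(v,u_i)\le\ell_i(v)$.

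After its initial link, a leg only follows first legs. Hence the legs that are not first are pairwise disjoint, and
$$\sum_{v}\sum_{i\ge2}\ell_i(v)\le x(T). \tag{3}$$

The set $F_v$ contains a terminal from the subtree of each child of $v$. By induction on subtrees, the hypergraph on $U$ with hyperedges $F_v$ is connected. It stays connected when the classes of $P_t$ are contracted. So if $F_v$ meets $m_v(t)+1$ classes of $P_t$, then
$$|P_t|-1\le\sum_v m_v(t). \tag{4}$$

*Bounding one router.* Fix $v$ and $t$. From each of the $m_v(t)$ classes that meet $F_v$ and do not contain $u_1$, select the foot $u_i$ of least index. Call it *short* if $\ell_i(v)\le\varepsilon t$, and let $m'(t)$ be the number of short feet. Then
$$m_v(t)\le m'(t)+\big|\{i\ge2:\ \ell_i(v)>\varepsilon t\}\big|. \tag{5}$$

Suppose $m'=m'(t)\ge1$. Then $\ell_1(v)\le\varepsilon t$ as well. The short feet together with $u_1$ form a star at $v$ that is admissible for $P_t$, so its ratio exceeds $t$. This gives
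$$m't<y_v+(m'+1)\varepsilon t\le y_v+2m'\varepsilon t .$$
Consequently, for each $i\ge1$, the inequality $m'(t)\ge i$ is possible only when $t<y_v/((1-2\varepsilon)i)$. Since $m'(t)\le D-1$, integrating (5) yields
$$\int_0^\infty m_v(t)\,dt\le\frac{H_{D-1}}{1-2\varepsilon}\,y_v+\frac1\varepsilon\sum_{i\ge2}\ell_i(v).$$
Sum over $v$ and apply (2), (3) and (4). ∎

**Corollary 1.** *Steiner tree with nonnegative weights on nodes and edges has a deterministic polynomial-time approximation with ratio*
$$\big(\sqrt{H_{D-1}}+\sqrt2\big)^2\le\ln k+O(\sqrt{\ln k}).$$

*Proof.* Let $x$ be the given weights and let $y_v=x_v$. The returned tree weighs at most $x(L)+y(K)$, and $y(T)\le x(T)$. Apply Theorem 5 with $2\varepsilon=\sqrt2/(\sqrt{H_{D-1}}+\sqrt2)$. ∎

### 5.2 Proofs of Theorem 1 and Theorem 3(1)

With $\varepsilon=1/4$, Theorem 5 gives a $(4,2H_{D-1})$-oracle, and Theorem 4 then gives Theorem 1. Theorem 3(1) follows from Lemma 1 and Corollary 1, since $k\le N$ implies $\ln(\rho+1)=o(\ln N)$ as $k\to\infty$. ∎

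## 6 Lower Bounds

We turn an online algorithm into an algorithm for set cover, and use the following result.

**Fact** ([7, 14])**.** *For every $\varepsilon\in(0,1)$, 3SAT reduces in polynomial time to approximating set cover within $(1-\varepsilon)\ln u$, on instances with $u$ elements and $u^{O(1)}$ sets. The exponents depend only on $\varepsilon$.*

### 6.1 A Reduction from Set Cover

Let $S_0,\dots,S_{m-1}$ cover a ground set of $u\ge2$ elements, and let $s=\max\{u,m\}$. Let $\tau$ be the size of a smallest cover. The reduction tries every value of $\tau$, stops runs that exceed the algorithm's time bound, and keeps the best cover found. We analyze the correct value.

A *bank* is a set of $m$ routers of capacity $\tau$, indexed by $\mathbb Z_m$. The substrate has several banks and a root adjacent to all bank routers. Certain sets of banks, specified below, are *pools*.

For each pool $F$ and each shift $\sigma\in\mathbb Z_m$ there is a *group* $(F,\sigma)$ of $u$ new terminals, one for each element. The terminal of element $\omega$ is adjacent to router $i+\sigma$ of each bank in $F$ exactly when $\omega\in S_i$. It has no other neighbors.

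All ingress values and packet rates are 1. The capacity of every resource outside the banks is the length of the longest request sequence used. The construction has two properties.

- **Packing.** Fix a bank in $F$. Connect the group $(F,\sigma)$ to the root through an optimal cover, shifted by $\sigma$, in that bank. Doing this once for each of the $m$ shifts loads every router of the bank exactly $\tau$ times.
- **Extraction.** A tree containing $(F,\sigma)$ contains a neighbor of each of the group's terminals. So the indices $i$ for which the tree contains router $i+\sigma$ of some bank in $F$ form a set cover.

Let $g\tau$ be the size of the smallest cover extracted from the trees that the algorithm uses. Each of these trees then contains at least $g\tau$ routers in the pool of each requested group. The next two lemmas bound the congestion from below in terms of $g$.

### 6.2 Two Request Sequences

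**Lemma 2.** *Let $\ell$ be a power of two and $h=\log\ell+\lfloor\log B\rfloor$. There is a sequence, with at most $5\ell s^3$ resources and at most $\ell u$ terminals per request, on which every $(\alpha,\beta)$-competitive algorithm satisfies $\beta\ge g(h+1)/(2\alpha)$.*

*Proof.* Take $\ell$ banks, each forming its own pool. There are phases $i=0,\dots,h$. In phase $i$, divide the banks into $\min\{2^i,\ell\}$ equal blocks. For each block and each shift $\sigma$, issue a request whose terminals are the groups $(\{f\},\sigma)$ of all banks $f$ in the block. Its benefit is $\max\{1,2^i/\ell\}\le B$.

Phase $i$ offers total benefit $m2^i$, and by the packing property it is feasible on its own. Let $a_i$ be the fraction of phase $i$ that the algorithm accepts. The sequence could end after any phase $t$, so
$$\sum_{i\le t}a_i2^{i-t}\ge1/\alpha .$$
Summing over $t$ gives $2\sum_ia_i\ge(h+1)/\alpha$.

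Phase $i$ puts load at least $a_i\,m\ell\,g\tau$ on the bank routers, whose total capacity is $m\ell\tau$. Their average congestion is therefore at least $g\sum_ia_i$. ∎

**Lemma 3.** *Let $q\ge2$ and $h\ge1$. Against any deterministic algorithm, one can generate a feasible sequence with unit benefits, $u$ terminals per request and at most $3h2^qq^hs^3$ resources. It has fewer than $mq^h$ requests, arranged in steps of at least $m$ requests each. If the algorithm accepts at least a fraction $a$ of every step, its congestion is at least $a\,g\,h\,(H_q-1)$.*

*Proof.* Place the banks at the leaves of a complete $q$-ary tree of height $h$. This tree only serves to index pools. For each internal node and each nonempty set $Q$ of its children, the banks below $Q$ form a pool. A bank lies in at most $h2^q$ pools, so at most $h2^qq^hs^3$ links end at terminals. There are no more terminals than such links, and the size bound follows.

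Start at the top of the indexing tree. At a node of height $i$, let $Q$ be the set of all its children, and repeat the following step until $|Q|=1$:

> For each shift, issue $q^{i-1}$ requests for the group with that shift in the pool below $Q$. Then remove from $Q$ a child whose banks carry the least total load.

Continue at the remaining child, and stop on reaching a leaf.

Offline, the requests of a step can be served on the $q^{i-1}$ banks of the child removed in that step. These sets of banks are disjoint, so the sequence is feasible. It has $m(q^h-1)$ requests.

Consider the average congestion of the bank routers below $Q$. A step with $|Q|=r$ adds load at least $a\,mq^{i-1}g\tau$ to routers of total capacity $rq^{i-1}m\tau$. It thus raises the average by at least $ag/r$. Removing a least loaded child does not lower the average. Sum over $r=2,\dots,q$ and over the $h$ levels. ∎

### 6.3 Proof of Theorem 2

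The term $\log N$ needs no complexity assumption [2]. Take a path with $2^h$ unit-capacity links, where $h+1=\lfloor\log(N-1)\rfloor$, and give its routers ample capacity. In phase $i$, divide the path into $2^i$ equal subpaths and request the two endpoints of each. The calculation in Lemma 2, with $\alpha\le2$, gives $\beta\ge(h+1)/4$.

Suppose the inequality of the theorem fails for all large $N$. For small $c$, the bound just proved gives $c\log N\le\beta/2$, and hence
$$\beta<2c\log k\cdot\log(kB/\delta). \tag{6}$$

Take a large set cover instance produced by the Fact with $\varepsilon=1/2$. Let $N$ be the least integer with $k(N)\ge s^{10}$. Then $s^{10}\le k<2s^{10}$ and $s\le N^{1/10}$. Run the algorithm on the following two instances, and let $g\tau$ be the size of the smallest cover extracted from either.

First, apply Lemma 2 with $\ell=2^{\lfloor\frac12\log k\rfloor}$. For large $s$ we have $\ell u\le k$ and $5\ell s^3\le N$. Since $\alpha\le2$,
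$$\beta\ge\tfrac g4\big(\lfloor\tfrac12\log k\rfloor+\lfloor\log B\rfloor+1\big).$$

Second, let $h=\lfloor\frac12\log(1/\delta)\rfloor$. If $h\ge1$, apply Lemma 3 with $q=2$. Since $2^h\le\sqrt N$, there are at most $N$ resources for large $s$. The sequence is feasible, so the algorithm forgoes benefit at most $\delta m2^h\le m\sqrt\delta\le m/2$. It therefore accepts at least half of every step, and
$$\beta\ge\tfrac g4\lfloor\tfrac12\log(1/\delta)\rfloor .$$
This inequality is trivial if $h=0$.

Averaging the two bounds gives $\beta\ge\frac g{32}\log(kB/\delta)$ for large $k$. By (6),
$$g<64c\log k\le64c\,(10\log s+1).$$
Since $s\le u^{O(1)}$, a sufficiently small absolute constant $c$ makes $g<\frac12\ln u$. We have thus solved 3SAT in time polynomial in $N$ and the size of the formula.

In case 1, $N$ is polynomial in $s$, so $\mathrm P=\mathrm{NP}$. In case 2, $N\le2^{s^{10/C}}+1$. As $s$ is bounded by a fixed polynomial in the number $n$ of variables, a sufficiently large $C$ gives running time $2^{o(n)}$, contrary to ETH. ∎

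### 6.4 Proof of Theorem 3(2)

We may assume $\varepsilon<1$. Let $\eta=\varepsilon/4$, and fix $q$ with $H_q-1\ge(1-\eta)\ln q$. Given a set cover instance, let $h$ be the least positive integer with $q^{\eta h}\ge3h2^qs^3$.

The instance of Lemma 3 has $k=u$ terminals per request and $N\le q^{(1+\eta)h}$ resources, which is polynomial in $s$. We may assume that $u$ is large, since otherwise set cover can be solved exactly in polynomial time. The algorithm serves all requests, so $a=1$ and
$$g\,h\,(1-\eta)\ln q\ \le\ (1-\varepsilon)\ln u\cdot(1+\eta)\,h\ln q .$$
It follows that $g\le(1-\varepsilon/2)\ln u$. By the Fact, $\mathrm P=\mathrm{NP}$. ∎

## 7 Discussion

In the router-load model, the logarithmic approximation loss can be confined to the few routers at which a VNet's paths are joined. With admission control, this keeps it from multiplying $\log N$. Our lower bounds show that it still multiplies the uncertainty about the size and value of future requests, and that the full product returns as the tolerated loss $\delta$ approaches $1/N$.

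Some lower bound on $k$ is needed in Theorem 2. For $k=O(\log N)$, dynamic programming over terminal subsets gives an exact polynomial-time oracle. We leave open the range between $\log N$ and $(\log N)^C$, as well as the leading constants in Theorem 1. It would also be interesting to know whether hose requests with tree routing and router loads admit a similar two-price oracle when each request is small compared with the capacities.
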